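# Exact Unsupervised Least-Squares Classification in Polynomial Time without a Rank Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised regularized least-squares classification asks for the two-class labeling of $n$ patterns that a kernel ridge classifier fits best. The known polynomial runtime bounds require a kernel matrix of fixed rank, which excludes the Gaussian kernel even on the line. We remove the rank assumption. For every continuous normalized kernel on a compact domain, we solve the task exactly in deterministic polynomial time, provided that the regularization of the average loss and the variance of the features are bounded below. For the Gaussian kernel, no variance condition is needed. The result rests on a new polynomial case of convex binary quadratic maximization, in which compactness replaces finite dimension.

A second, randomized algorithm replaces the rank in the exponent by a rescaled stable rank. This exponent is optimal up to a constant factor under the randomized Exponential Time Hypothesis. The same algorithm solves maximum margin clustering with the hinge loss exactly in polynomial time, for every normalized kernel in every dimension, for all but any fixed small fraction of the values of a class-balance penalty. Exceptional values cannot be avoided: for one fixed kernel, the hinge-loss task is NP-hard while the square-loss task is polynomial.

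**Keywords:** Maximum Margin Clustering, Binary Quadratic Programming, Kernel Methods, Exact Algorithms

## 1. Introduction

Maximum margin clustering (Xu et al., 2005) treats the labels of a support vector machine (SVM) as optimization variables. Replacing the hinge loss by the square loss gives *unsupervised regularized least-squares classification* (Bach and Harchaoui, 2007; Zhang et al., 2007). Both tasks range over $2^n$ labelings. Exact branching methods exist for their semi-supervised relatives (Chapelle et al., 2007; Piccialli et al., 2023), but come without polynomial runtime bounds. For the hard-margin task, Karnin et al. (2012) obtain such bounds when the dimension or the optimal margin is fixed.

Gieseke, Pahikkala and Igel (2013) sought exact polynomial-time solutions for non-linear kernels. They reduced the square-loss task to convex binary quadratic maximization and applied zonotope enumeration (Allemand et al., 2001; Ferrez et al., 2005). This takes $\mathcal O(n^{r-1})$ time for a kernel matrix of fixed rank $r\ge3$. However, the centered Gaussian kernel matrix of $n$ distinct patterns has rank $n-1$. For such kernels, their method solves a truncated problem, whose optimal partition may differ from the true one.

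Later work has not removed this restriction. The quadratic task is W[1]-hard in the rank (Das et al., 2026; Dewasurendra and Jayawardhana, 2026), and the Exponential Time Hypothesis (ETH) excludes an exponent $o(r)$ (Das et al., 2026). For matrices close to low rank, Stevens et al. (2026) and Soltanalian and Mousavi (2026) bound the loss caused by truncation, which yields approximate solutions.

**Contribution:** We give what are, to our knowledge, the first worst-case polynomial bounds for solving these tasks exactly with kernels of infinite rank. Let the regularization parameter be $\lambda=\lambda_0n$ with $\lambda_0>0$ fixed, that is, let the average loss be regularized with a fixed weight.

1. Convex binary quadratic maximization takes deterministic polynomial time whenever the *directions* of the Gram vectors lie in a fixed compact subset of a Hilbert space (Corollary 4). Hence the square-loss task is polynomial for every continuous normalized kernel on a compact domain if the feature variance is bounded below (Corollary 5). For the Gaussian kernel, it is polynomial on all data sets in a fixed cube (Corollary 7).
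2. Alternating optimization with added noise returns each global optimum with probability at least $e^{-\Gamma-9}$, where $\Gamma$ is a weighted sum of its inverse margins (Theorem 8). For the square loss, this gives a runtime exponent that never exceeds the rank by more than an additive constant, and that stays bounded for many matrices of full rank (Theorem 10).
3. For both losses and every normalized kernel, the task is polynomial for most values of a balance penalty. The exponent does not depend on the kernel or the dimension (Theorem 12).
4. The exponent in the second result is optimal up to a constant factor (Theorem 13). Unless P = NP, the first result fails for the hinge loss (Theorem 14). Thus the square loss is provably the easier surrogate.

The results in item 1 assume no margin or stability property. Optimality itself forces few patterns to lie near the decision boundary, and this makes a constrained alternating scheme contract.

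## 2. Mathematical Background

We first state the learning task and then define the parameters used in our bounds.

### 2.1. Unsupervised Regularized Least-Squares Classification

Let $k$ be a kernel on a set $\mathcal X$ with feature map $\Phi:\mathcal X\to\mathcal H_k$. For patterns $x_1,\dots,x_n$ with $n\ge2$, put $\mu=\frac1n\sum_i\Phi(x_i)$ and $\psi_i=\Phi(x_i)-\mu$. The input is the centered kernel matrix $K=(\langle\psi_i,\psi_j\rangle)_{i,j}$ and a number $\lambda>0$. The task is

$$\underset{y\in\{-1,+1\}^n,\ f\in\mathcal H_k}{\text{minimize}}\quad\sum_{i=1}^nL(y_i,\langle f,\psi_i\rangle)+\lambda\|f\|^2, \tag{1}$$

with the square loss $L(y,t)=(y-t)^2$ or the hinge loss $L(y,t)=(1-yt)_+$.

We call $\nu=\frac1n\operatorname{tr}K$ the *feature variance*. The kernel is *normalized* if $k(x,x)=1$ for all $x$. In that case $\nu=1-\|\mu\|^2$, and so

$$\nu/2\le1-\|\mu\|\le\|\psi_i\|\le2. \tag{2}$$

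For the square loss and fixed $y$, the minimum over $f$ equals $n-y^{\mathrm T}Qy$ with $Q=K(K+\lambda I)^{-1}$ (Gieseke et al., 2013, Eq. (10)). This $Q$ is the Gram matrix of the vectors

$$c_i=S\psi_i,\qquad S=\Big(\sum_j\psi_j\psi_j^{\mathrm T}+\lambda I\Big)^{-1/2}. \tag{3}$$

For a normalized kernel we have $\operatorname{tr}K\le n$, so $\|S\|\,\|S^{-1}\|\le\chi:=\sqrt{1+n/\lambda}$.

### 2.2. Convex Binary Quadratic Programming

More generally, let $Q=C^{\mathrm T}C$ be any positive semidefinite matrix, let $c_1,\dots,c_n$ be the columns of $C$, and let $b_1,\dots,b_n\in\mathbb R$. We consider

$$\underset{y\in\{-1,+1\}^n}{\text{maximize}}\quad F(y)=y^{\mathrm T}Qy+2\sum_ib_iy_i. \tag{4}$$

An index with $c_i=0$ can be labeled by the sign of $b_i$ and removed. We therefore assume $c_i\ne0$ and call $\hat c_i=c_i/\|c_i\|$ its *direction*. We use three parameters.

- The *packing number* $P(\varepsilon)$ is the largest number of directions with pairwise distances greater than $\varepsilon$.
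- The *spread* is $\kappa=c_{\max}/c_{\min}$, the ratio of the largest to the smallest $\|c_i\|$.
- The *rescaled stable rank* is
$$\vartheta(Q)=\max\Big\{\sum_id_i\|c_i\|^2:\ d\ge0,\ \sum_id_ic_ic_i^{\mathrm T}\preceq I\Big\}.$$

The last parameter is the value of a semidefinite program. If the orthogonal projection $\Pi$ onto a subspace $V$ satisfies $\|\Pi\hat c_i\|^2\ge\gamma$ for all $i$, then

$$\vartheta(Q)\le\dim V/\gamma. \tag{5}$$

Indeed, every feasible $d$ has $\gamma\sum_id_i\|c_i\|^2\le\operatorname{tr}(\Pi\sum_id_ic_ic_i^{\mathrm T})\le\dim V$. In particular, $1\le\vartheta(Q)\le\operatorname{rank}Q$.

Like Gieseke et al. (2013), we count operations on real numbers at unit cost. We allow square roots and, in Section 4, standard normal samples. For rational input, the algorithm of Section 3 is also polynomial in the bit model, since its square roots occur only in comparisons and can be removed by squaring.

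## 3. Unsupervised Least-Squares via Constrained Alternation

In this section, $y^*$ is an arbitrary optimal solution of (4) and $w^*=Cy^*$. Its *margins* and *relative margins* are

$$m_i=y_i^*(\langle w^*,c_i\rangle+b_i),\qquad a_i=m_i/\|c_i\|. \tag{6}$$

### 3.1. Margins of Optimal Partitions

We start from a standard optimality condition; see, for example, Soltanalian and Mousavi (2026, Theorem 3.2).

**Lemma 1** *Every index set $U$ satisfies $\|\sum_{i\in U}y_i^*c_i\|^2\le\sum_{i\in U}m_i$. In particular, $m_i\ge\|c_i\|^2>0$.*

**Proof** Flipping the labels in $U$ changes $F$ by $4\|\sum_{i\in U}y_i^*c_i\|^2-4\sum_{i\in U}m_i$, and this change cannot be positive. ■

For similar vectors with equal labels, the left side grows quadratically with $|U|$. Such vectors therefore cannot accumulate near the decision boundary. Arguments of this kind are known in physics as pseudogap bounds (Efros and Shklovskii, 1975; Palmer and Pond, 1979).

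**Lemma 2** *Suppose that the directions can be partitioned into $P_1$ cells of diameter at most $1$. Then, for every $t\ge0$,*
$$M(t):=\sum_{i:\,a_i\le t}\|c_i\|\le4P_1t.$$

**Proof** Fix a cell and a label. Let $U$ contain the indices in this cell that have this label and satisfy $a_i\le t$. Put $W=\sum_{i\in U}\|c_i\|$. Two directions in one cell have inner product at least $1/2$. Lemma 1 gives $W^2/2\le\sum_{i\in U}m_i\le tW$, so $W\le2t$. Now sum over the $2P_1$ choices of cell and label. ■

### 3.2. Upper Runtime Bounds

We partition the directions into small cells and guess how many positive labels each cell contains. Guessing such counts is a familiar step in approximation schemes (Frieze and Kannan, 1999). Here, the counts determine the exact optimum.

**Theorem 3** *Task (4) can be solved deterministically in $\mathcal O(n^{P^*+3})$ time, where*
$$P^*=P\Big(\frac1{18\,P(1/2)}\Big).$$

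**Proof** Greedily choose a maximal set of directions with pairwise distances greater than $\varepsilon/2$, and assign each index to a nearest chosen direction. This yields at most $P(\varepsilon/2)$ cells of diameter at most $\varepsilon$. Applying it with $\varepsilon=1$ gives a coarse partition with $P_1\le P(1/2)$ cells. Applying it with $\varepsilon=1/(9P_1)$ gives a fine partition with at most $P^*$ cells. We keep this second value of $\varepsilon$.

Suppose that we know the number of positive labels of $y^*$ in each fine cell. Given a labeling $y$, put $w=Cy$ and compute the scores
$$s_i=\frac{\langle w,c_i\rangle+b_i}{\|c_i\|}.$$
In each fine cell, give the label $+1$ to the prescribed number of indices with the highest scores, breaking ties arbitrarily. Give $-1$ to the others, and call the result $y'$.

The labelings $y'$ and $y^*$ have equal counts. So the indices on which they differ can be matched in pairs $(i,j)$ within cells, with $y_i^*=y_j'=+1$ and $y_j^*=y_i'=-1$. Each pair has $s_j\ge s_i$. The scores of $i$ and $j$ at $w^*$ are $a_i$ and $-a_j$. Therefore
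$$a_i+a_j\le(a_i-s_i)-(-a_j-s_j)=\langle w^*-w,\hat c_i-\hat c_j\rangle\le\varepsilon\|w-w^*\|.$$
Both $a_i$ and $a_j$ are positive. Hence, if $\|w-w^*\|\le\rho$, all errors of $y'$ lie in $E(\rho)=\{i:a_i\le\varepsilon\rho\}$. Lemma 2 then gives

$$\|Cy'-w^*\|\le2M(\varepsilon\rho)\le\tfrac89\rho. \tag{7}$$

Start from any $y^0$ and iterate $y^{l+1}=(y^l)'$. Put $\rho_0=\|Cy^0-w^*\|$ and $\rho_{l+1}=2M(\varepsilon\rho_l)$. By induction, $\|Cy^l-w^*\|\le\rho_l$, and the errors of $y^{l+1}$ lie in $E(\rho_l)$.

The sets $E(\rho_l)$ are nested. If $E(\rho_l)$ is nonempty, then $\rho_{l+1}>0$, and (7) gives $\rho_{l+2}<\rho_{l+1}$. By the definition of these two numbers, $E(\rho_{l+1})$ is then a proper subset of $E(\rho_l)$. It follows that $E(\rho_n)=\emptyset$ and $y^{n+1}=y^*$.

We try all $\mathcal O(n^{P^*})$ count vectors and keep the best result. Each trial consists of $n+1$ iterations of cost $\mathcal O(n^2)$. ■

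Neither the lengths $\|c_i\|$ nor the linear terms enter this bound. Since compact sets have finite packing numbers, we obtain a new polynomial case.

**Corollary 4** *Fix a compact subset $\mathcal C$ of the unit sphere of a Hilbert space. Task (4) can be solved in deterministic polynomial time on all instances whose directions lie in $\mathcal C$.*

Fixed rank $r$ is the special case in which $\mathcal C$ is the unit sphere of $\mathbb R^r$. For kernels, the directions depend on the whole data set, but their packing numbers can be bounded uniformly.

**Corollary 5** *Fix a continuous normalized kernel on a compact space, and fix $\lambda_0,\nu_0>0$. Task (1) with the square loss can be solved in deterministic polynomial time on all instances with $\lambda\ge\lambda_0n$ and $\nu\ge\nu_0$.*

**Proof** By (2) and (3),
$$\|\hat c_i-\hat c_j\|\le\frac{2\|c_i-c_j\|}{\|c_i\|}\le\frac{4\chi}{\nu_0}\|\Phi(x_i)-\Phi(x_j)\|.$$
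Here $\chi^2\le1+1/\lambda_0$, and $\Phi(\mathcal X)$ is compact. For each $\varepsilon$, the number $P(\varepsilon)$ is therefore bounded independently of the data. Apply Theorem 3. ■

For the Gaussian kernel $k(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$, we can drop the variance condition. This requires an approximation of each $\psi_i$ with small *relative* error, even when $\psi_i$ is very short.

**Lemma 6** *Let the patterns lie in a cube of side $D$ in $\mathbb R^d$, let $k$ be the Gaussian kernel, and let $0<\delta\le1/2$. All directions are within distance $\delta$ of a subspace of dimension at most $A_d(1+D/\sigma)^d\log^d(\chi/\delta)$, where $A_d$ depends only on $d$.*

**Proof** Cover the cube by at most $(1+\sqrt dD/\sigma)^d$ boxes of diameter $\sigma$. In each box that contains a pattern, choose a pattern $x_0$ minimizing $\|\Phi(x_0)-\mu\|$.

Let $x_i$ lie in this box, and put $u=(x_i-x_0)/\sigma$ and $s=\|u\|^2\le1$. By the choice of $x_0$ and the triangle inequality,
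$$s/2\le2-2e^{-s/2}=\|\Phi(x_i)-\Phi(x_0)\|^2\le4\|\psi_i\|^2.$$

Expanding the kernel around $x_0$ gives orthonormal coordinates in which $\Phi(x_i)=(e^{-s/2}u^\alpha/\sqrt{\alpha!})_{\alpha\in\mathbb N_0^d}$. The coordinates with $|\alpha|\le q$ span a subspace of dimension at most $(q+1)^d$. The squared distance of $\Phi(x_i)$ from this subspace is
$$e^{-s}\sum_{j>q}\frac{s^j}{j!}\le\frac{s^{q+1}}{(q+1)!}\le\frac{8\|\psi_i\|^2}{2^q}.$$

Take the least $q$ with $2^q\ge8\chi^2/\delta^2$. Let $V$ be spanned by $\mu$ and the subspaces of all boxes. Then $\operatorname{dist}(\psi_i,V)\le(\delta/\chi)\|\psi_i\|$ for all $i$. By (3), $\operatorname{dist}(c_i,SV)\le\delta\|c_i\|$. ■

**Corollary 7** *Fix $d$, $D$, $\sigma$ and $\lambda_0>0$. For the Gaussian kernel and $\lambda\ge\lambda_0n$, task (1) with the square loss can be solved in deterministic polynomial time for every data set in $[0,D]^d$.*

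**Proof** For $0<\varepsilon\le1$, apply Lemma 6 with $\delta=\varepsilon/4$, and let $r$ be the resulting dimension bound. Directions more than $\varepsilon$ apart project to points more than $\varepsilon/2$ apart in the unit ball of the subspace. Comparing volumes gives $P(\varepsilon)\le(1+4/\varepsilon)^r$, which is bounded independently of the data. Apply Theorem 3. ■

### 3.3. Algorithmic Framework

Algorithm 1 collects the steps for the learning task. Its inner loop alternates between training and relabeling, as in the heuristic of Zhang et al. (2007), but it imposes a separate balance constraint in each cell. The kernel matrix is never truncated, and no eigendecomposition is needed.

> **Algorithm 1** Full-Rank Unsupervised Least-Squares Classification
>
> **Input:** A centered kernel matrix $K$ and $\lambda>0$.
> **Output:** An optimal partition for (1) with the square loss.
>
> 1. Compute $Q=K(K+\lambda I)^{-1}$. Label the indices with $Q_{ii}=0$ arbitrarily and remove them.
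> 2. Compute the coarse and the fine partition, using $\|\hat c_i-\hat c_j\|^2=2-2Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$.
> 3. For each vector of counts for the fine cells, start from $y=\mathbf 1$ and perform Step 4 exactly $n+1$ times.
> 4. Sort each cell by $(Qy)_i/\sqrt{Q_{ii}}$. Label the prescribed number of highest-scoring indices $+1$ and the others $-1$.
> 5. Among the final labelings, return one that maximizes $y^{\mathrm T}Qy$.

## 4. Sharper Bounds and the Hinge Loss via Noisy Alternation

The exponent in Theorem 3 can be very large. We now replace the guessing of counts by noise. This gives much smaller exponents and also covers the hinge loss.

### 4.1. Probability of Finding an Optimal Partition

Consider the minimization of

$$J(y,w)=\|w\|^2+R(w)+\sum_{i=1}^n\ell_i(y_i,\langle w,c_i\rangle) \tag{8}$$

over $y\in\{-1,+1\}^n$ and $w$ in a Euclidean space. The functions $R$ and $\ell_i(\pm1,\cdot)$ are finite and convex. We require that $\Delta_i(t)=\ell_i(-1,t)-\ell_i(+1,t)$ is strictly increasing and $4$-Lipschitz, with its zero at $t=-b_i$. Write $w(y)$ for the minimizer of $J(y,\cdot)$, and call its computation a *training step*. Both of our tasks have this form with $R=0$.

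- For task (4), take $\ell_i(y,t)=-2y(t+b_i)$. Then $w(y)=Cy$ and $J(y,w(y))=-F(y)$.
- For the hinge loss, add a balance penalty $-b\sum_iy_i$ with $b\in[-1,1]$ to (1). Take $w=\sqrt{2\lambda}f$, $c_i=\psi_i/\sqrt{2\lambda}$ and $\ell_i(y,t)=2(1-yt)_+-2by$. Then $J$ is twice the objective, all $b_i$ equal $b$, and a training step solves one standard SVM without offset.

The term $R$ can hold the losses of labeled patterns, so semi-supervised SVMs are included.

Let $(y^*,w^*)$ minimize (8), and define $m_i$ and $a_i$ by (6). Flipping $y_i^*$ at fixed $w^*$ changes $J$ by $y_i^*\Delta_i(\langle w^*,c_i\rangle)$. Hence $m_i\ge0$, and the flip costs at most $4m_i$. Put

$$\Gamma=\sum_{i=1}^n\frac{\|c_i\|^2}{m_i}\in(0,\infty].$$

A *run* with parameter $G\ge1$ uses the times
$$t_0=0,\qquad t_1=(nc_{\max})^{-2},\qquad t_{j+1}=(1+1/G)\,t_j\quad(j\ge1).$$
Let $T$ be the first index with $t_T\ge G^3/c_{\min}^2$, and put $h_j=t_{j+1}-t_j$. Starting from $z_0=0$ and $y^0=\mathbf 1$, the run computes

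$$z_{j+1}=z_j+h_j\,w(y^j)+\sqrt{h_j}\,g_j,\qquad y_i^{j+1}=\operatorname{sign}\big(\langle z_{j+1},c_i\rangle+t_{j+1}b_i\big), \tag{9}$$

with independent standard Gaussian vectors $g_j$. It returns $y^T$. Thus each relabeling uses a noisy average of the classifiers trained so far.

The recursion is modeled on stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022), and its analysis uses the standard expression of relative entropy through drifts (see Lehec, 2013). The conclusion resembles the satisfiability coding lemma (Paturi et al., 1999), in which well isolated solutions are likely to be found.

**Theorem 8** *Let $(y^*,w^*)$ be any minimizer of (8), and let $G\ge\max(1,\Gamma)$. A run performs $\mathcal O(G\log(n\kappa G))$ training steps and returns $y^*$ with probability at least $e^{-\Gamma-9}$.*

**Proof** The number of steps follows from the definition of $T$. Strong convexity gives $J(y,w)\ge J(y,w(y))+\|w-w(y)\|^2$. Since also $J(y,w(y))\ge J(y^*,w^*)$, every $y$ satisfies

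$$\|w(y)-w^*\|^2\le J(y,w^*)-J(y^*,w^*)\le4\sum_{i:\,y_i\ne y_i^*}m_i. \tag{10}$$

The function $J(y,\cdot)-J(y^*,\cdot)$ is $4nc_{\max}$-Lipschitz. Adding the strong convexity inequalities for $y$ and $y^*$ thus gives $2\|w(y)-w^*\|^2\le4nc_{\max}\|w(y)-w^*\|$, that is,

$$\|w(y)-w^*\|\le2nc_{\max}. \tag{11}$$

Let $\mathbb P$ be the law of $(z_1,\dots,z_T)$. Let $\mathbb P^*$ be the law obtained by replacing $w(y^j)$ with $w^*$ in (9). Under $\mathbb P^*$, the vector $z_j$ is Gaussian with mean $t_jw^*$ and covariance $t_jI$. For $j\ge1$ and a standard normal variable $\xi$, it follows that

$$\mathbb P^*[y_i^j\ne y_i^*]=\Pr[\xi>a_i\sqrt{t_j}]. \tag{12}$$

The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)=\sum_{j=0}^{T-1}\frac{h_j}2\,\mathbb E^*\|w(y^j)-w^*\|^2.$$
By (11), the term $j=0$ is at most $2$. For $j\ge1$, the intervals $(t_j/(1+1/G),\,t_j]$ are disjoint and have lengths $h_j/(1+1/G)$. The Gaussian tail is decreasing, so
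$$\sum_{j\ge1}h_j\Pr[\xi>a_i\sqrt{t_j}]\le\Big(1+\frac1G\Big)\int_0^\infty\Pr[\xi>a_i\sqrt t]\,dt=\frac{1+1/G}{2a_i^2}.$$
Combining this with (10) and (12), we obtain
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\le2+\Big(1+\frac1G\Big)\sum_i\frac{m_i}{a_i^2}=2+\Big(1+\frac1G\Big)\Gamma\le\Gamma+3.$$

Let $\pi$ and $\pi^*$ be the probabilities of $y^T=y^*$ under $\mathbb P$ and $\mathbb P^*$. We have $\sum_i1/a_i\le\Gamma/c_{\min}$. By (12) and Chebyshev's inequality,
$$1-\pi^*\le\sum_i\frac1{2a_i^2t_T}\le\frac{\Gamma^2}{2c_{\min}^2t_T}\le\frac1{2G}.$$
Hence $1/\pi^*\le1+1/G$. Finally, the data processing inequality gives $\mathrm{KL}(\mathbb P^*\|\mathbb P)\ge\pi^*\ln(1/\pi)-\ln2$. Therefore $\ln(1/\pi)\le(1+1/G)(\Gamma+4)\le\Gamma+9$. ■

Consequently, the best of $\lceil e^{G+10}\rceil$ independent runs is optimal with probability at least $2/3$. For a normalized kernel and either loss, (2) and (3) give $\|c_i\|^2\le4/\lambda$, and so

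$$\Gamma\le\frac4\lambda\sum_i\frac1{m_i}. \tag{13}$$

For $\lambda=\lambda_0n$, a constant number of runs thus suffices whenever the *harmonic mean* of the optimal margins is bounded below.

### 4.2. Upper Runtime Bounds

For the square loss, Lemma 1 bounds $\Gamma$ on every instance.

**Lemma 9** *Every optimal solution of (4) satisfies*
$$\sum_i\frac{c_ic_i^{\mathrm T}}{m_i}\preceq(2+\ln(n\kappa))\,I.$$
*Consequently, $\Gamma\le\vartheta(Q)\,(2+\ln(n\kappa))$.*

**Proof** Multiplying $F$ by a positive constant leaves the left side unchanged, so assume $c_{\min}=1$. Fix a unit vector $u$, and consider the indices with $\alpha_i:=y_i^*\langle c_i,u\rangle>0$. It suffices to show that they satisfy $\sum\alpha_i^2/m_i\le1+\frac12\ln(n\kappa)$, because the same bound for $-u$ covers the remaining indices.

Number these indices so that $m_i/\alpha_i$ is nondecreasing. Put $A_j=\alpha_1+\dots+\alpha_j$, and let $A\le n\kappa$ be the total. Define a nondecreasing step function on $(0,A]$ by $\varphi(x)=m_j/\alpha_j$ for $x\in(A_{j-1},A_j]$. The sum to be bounded equals $\int_0^A1/\varphi$.

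Lemma 1 gives $\varphi\ge1$. Applied to the first $j$ indices, it also gives $\int_0^{A_j}\varphi\ge A_j^2$. Between breakpoints, the integral is affine in its upper limit $x$, while $x^2$ is convex. Thus, for all $x\le A$,
$$\int_0^x\varphi\ \ge\ \max(x,x^2)=\int_0^x\varphi_0,\qquad\text{where }\varphi_0(x)=\begin{cases}1,&x\le1,\\2x,&x>1.\end{cases}$$

The function $\varphi^{-2}$ is a nonnegative combination of indicator functions of intervals $(0,x]$. Hence $\int_0^A(\varphi_0-\varphi)\varphi^{-2}\le0$. By convexity of the reciprocal, $1/\varphi-1/\varphi_0\le(\varphi_0-\varphi)\varphi^{-2}$. It follows that
$$\int_0^A\frac1\varphi\le\int_0^A\frac1{\varphi_0}\le1+\tfrac12\ln(n\kappa).$$
For the second claim, use $d_i=1/(m_i(2+\ln(n\kappa)))$ in the definition of $\vartheta(Q)$. ■

**Theorem 10** *Given a number $\theta$ with $\vartheta(Q)\le\theta\le n$, task (4) can be solved exactly, with probability at least $2/3$, in time*
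$$\mathcal O\big((e^2n\kappa)^{\theta}\cdot\theta\,n^2\log^2(n\kappa)\big).$$
*Moreover, it has at most $e^9(e^2n\kappa)^{\vartheta(Q)}$ optimal solutions.*

**Proof** Factor $Q$ in $\mathcal O(n^3)$ time, and apply Theorem 8 with $G=\theta(2+\ln(n\kappa))$. This is permitted by Lemma 9. Each step costs $\mathcal O(n^2)$. The second claim holds because the probabilities of returning the different optimal solutions sum to at most one. ■

For the Gaussian kernel, we obtain an explicit exponent for every amount of regularization.

**Corollary 11** *Consider the Gaussian kernel on a cube of side $D$ in fixed dimension $d$, with $\nu>0$. Task (1) with the square loss can be solved exactly, with probability at least $2/3$, in time $(n\chi/\nu)^{\mathcal O(r)}$, where*
$$r=(1+D/\sigma)^d\log^d(2+n/\lambda).$$

**Proof** Lemma 6 with $\delta=1/2$ and (5) with $\gamma=3/4$ give $\vartheta(Q)=\mathcal O(r)$. By (2) and (3), $\kappa\le4\chi/\nu$. Apply Theorem 10. ■

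For fixed $D/\sigma$, this is $n^{\mathcal O(\log^dn)}$ even if $\lambda$ and $\nu$ are only inverse polynomial in $n$.

We next turn to arbitrary normalized kernels and to both losses. Here the margins are controlled through a single balance parameter $b\in[-1,1]$. For the hinge loss, it is the penalty introduced in Section 4.1. For the square loss, we set all $b_i=b$ in (4). This amounts to the usual constraint that the mean output of the classifier is $b$ (Chapelle and Zien, 2005), since adding $b$ to all outputs changes (1) by $nb^2-2b\sum_iy_i$. In both cases, an optimal labeling is also optimal for (1) among all labelings with the same class sizes.

The proof averages over $b$ and uses the convexity of the optimal value, a device familiar from the theory of disordered systems (for example, Aizenman and Wehr, 1990).

**Theorem 12** *Let $k$ be any normalized kernel, let $\lambda\ge\lambda_0n$, and let $0<\delta\le1$. For every data set and either loss, there is a set $B\subset[-1,1]$ of measure at most $\delta$ with the following property. For each $b\in[-1,1]\setminus B$, the task with balance parameter $b$ is solved exactly, with probability at least $2/3$, using*
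$$(n/\delta)^{\mathcal O(1+1/(\lambda_0\delta))}\log(2\kappa)$$
*training steps. The implied constant is absolute.*

**Proof** Write $J=J_0-2b\sum_iy_i$, where $J_0$ does not depend on $b$. For $b\in\mathbb R$, put
$$H(b)=\max_{y,w}\Big(2b\sum_iy_i-J_0(y,w)\Big).$$
This function is convex and piecewise linear, with slopes in $[-2n,2n]$. For $b\in[-1,1]$, let $m_i(b)$ be the margins of the lexicographically first optimal labeling $y^*$.

Fix $t>0$. At the parameter $b+t$, keep $w^*$ and flip all negative labels with $m_i(b)<t$. Each flip costs at most $4m_i(b)$ at the parameter $b$, and gains a further $4t$. Hence
$$H(b+t)\ge H(b)+2t\sum_iy_i^*+4\sum_{i:\,y_i^*=-1}(t-m_i(b))_+.$$
Adding the symmetric inequality for $b-t$ gives
$$H(b+t)+H(b-t)-2H(b)\ge4\sum_i(t-m_i(b))_+.$$

A breakpoint $\beta$ at which the slope of $H$ increases by $s$ contributes $s\,(t-|b-\beta|)_+$ to the left side. This contribution has integral $st^2$ over $\mathbb R$. The slope increases sum to at most $4n$, so

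$$\int_{-1}^1\sum_i(t-m_i(b))_+\,db\le nt^2. \tag{14}$$

Put $\tau=\delta/(8n)$. Let $B_1$ be the set of $b\in[-1,1]$ for which some $m_i(b)\le\tau$. By (14) with $t=2\tau$, its measure is at most $4n\tau=\delta/2$. For $m\ge\tau$ we have
$$\frac1m=2\int_\tau^\infty\frac{(t-m)_+}{t^3}\,dt\le2+2\int_\tau^1\frac{(t-m)_+}{t^3}\,dt.$$
Together with (14), this yields
$$\int_{[-1,1]\setminus B_1}\sum_i\frac{db}{m_i(b)}\le2n\,(2+\ln(1/\tau)).$$
By Markov's inequality and (13), all $b$ outside $B_1$ and outside a further set of measure at most $\delta/2$ satisfy
$$\Gamma\le\frac{16}{\lambda_0\delta}\Big(2+\ln\frac{8n}\delta\Big).$$
Apply Theorem 8 with $G$ equal to the maximum of $1$ and this bound. ■

The partitions found in this way need not be trivial. Suppose that the optimum of (1) is $(1-\gamma)n$. A constant labeling has value $n$ in (1), because the features are centered. For $|b|<\gamma/2$, it is therefore beaten by an optimal labeling of (1) or by its negative. If $\gamma$ is bounded below, then $\delta=\gamma/100$ gives a polynomial bound on 99 percent of this range.

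### 4.3. Lower Runtime Bounds

Both reductions start from Max-Cut: given the adjacency matrix $A$ of a graph with $N$ vertices, minimize $s^{\mathrm T}As$ over $s\in\{-1,+1\}^N$. This problem is NP-hard. Under the randomized ETH, there is a $c_0>0$ such that it has no bounded-error algorithm with runtime $\mathcal O(2^{c_0N})$. This follows from sparsification (Impagliazzo et al., 2001) and the standard linear-size reductions.

The first result shows that Theorem 10 needs both of its parameters.

**Theorem 13** *Consider task (1) with the square loss and general centered kernel matrices.*

*(a) Under the randomized ETH, there is a $c>0$ such that, for every sufficiently large $\theta$, no algorithm solves all instances with $\vartheta(Q)\le\theta$ and $\kappa=1$ in $\mathcal O(n^{c\theta})$ time.*

*(b) Without a bound on $\kappa$, the task is NP-hard for $\vartheta(Q)\le7$.*

**Proof** Fix an integer $h\ge1$, and add isolated vertices until $h$ divides $N$. Assign weights $p_v\in\{1,2,4,\dots,2^{N/h-1}\}$ to the vertices, using each weight $h$ times. Choose unit vectors $g_v$ with
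$$\langle g_u,g_v\rangle=-\frac{A_{uv}}{8N^2p_up_v}\qquad(u\ne v).$$
They exist because this Gram matrix is diagonally dominant. Let $e$ be a unit vector orthogonal to all of them, and put $\gamma=1/(6h)$.

The columns of $C$ consist of $p_v$ copies of each of the four vectors $\pm g_v\pm\sqrt\gamma\,e$, for every $v$. Then $n\le4h2^{N/h}$ and $\kappa=1$. Applying (5) to the span of $e$ gives $\vartheta(Q)\le6h+1$.

By Lemma 1, $y_i^*$ is the sign of $\langle w^*,c_i\rangle$. So $y_i^*c_i$ is the same for all copies of a vector and its negative. Each vertex therefore contributes to $w^*$ either $4s_vp_vg_v$ with $s_v=\pm1$, or $\pm4p_v\sqrt\gamma\,e$. Let $U$ be the set of vertices of the second kind, and put $s_v=0$ on $U$. Then
$$\frac F{16}\le\sum_{v\notin U}p_v^2-\frac{s^{\mathrm T}As}{8N^2}+\gamma\Big(\sum_{v\in U}p_v\Big)^2,$$
with equality if $U=\emptyset$.

The weights equal to $p_v$ sum to $hp_v$, and the smaller weights sum to less than $hp_v$. Hence $(\sum_Up_v)^2\le3h\sum_Up_v^2$. If $U\ne\emptyset$, it follows that $F/16\le\sum_vp_v^2-\frac12+\frac18$. Every choice with $U=\emptyset$ gives at least $\sum_vp_v^2-\frac18$. Thus an optimal solution has $U=\emptyset$, and its vector $s$ is a maximum cut.

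To obtain an instance of (1), scale the rational matrix $Q$ so that $\|Q\|<1$, and put $K=\lambda Q(I-Q)^{-1}$. This matrix is positive semidefinite and satisfies $K(K+\lambda I)^{-1}=Q$. It is centered because $C\mathbf 1=0$.

For (a), take $h=\lfloor(\theta-1)/6\rfloor$. For large $\theta$, the construction takes $2^{\mathcal O(N/h)}$ time, and $n^{c\theta}=\mathcal O(2^{7cN})$. So $c=c_0/7$ proves the claim. For (b), take $h=1$ and replace the $p_v$ copies of each vector by one copy multiplied by $p_v$. The analysis is unchanged, and the reduction now takes polynomial time. ■

The second result separates the two losses. It also shows that the exceptional set in Theorem 12 cannot be removed, unless NP has bounded-error polynomial-time algorithms.

**Theorem 14** *There is a fixed continuous normalized kernel on a compact metric space with the following property. On instances with $\lambda=n/8$ and $\nu=1$, task (1) is NP-hard for the hinge loss and solvable in polynomial time for the square loss.*

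**Proof** Use the linear kernel on the compact set
$$\mathcal X=\{x\in\ell_2:\ \|x\|=1,\ |x_j|\le2^{2-j}\text{ for all }j\ge1\}.$$
The claim for the square loss follows from Corollary 5.

Given a graph, choose unit vectors $g_v\in\mathbb R^N$ with Gram matrix $I-A/N$. Choose positive rationals $\eta\le2^{-N}$ and $\zeta$ with $\mathcal O(N)$ bits and $\eta^2+\zeta^2=1$. The data set has two parts:

- *heavy* patterns, namely $15N$ copies of each of the four points $(\pm\frac45,\pm\frac35,0)$;
- *light* patterns, namely the four points $(0,\pm\zeta,\pm\eta g_v)$ for each vertex $v$.

All patterns lie in $\mathcal X$ and the kernel matrix is rational. We have $\mu=0$, $\nu=1$, $n=64N$ and $\lambda=8N$. Minimizing over the labels leaves the objective $8N\|f\|^2+\sum_i(1-|\langle f,x_i\rangle|)_+$.

Write $f=(\alpha,\beta,u)$. By symmetry, assume $\alpha,\beta\ge0$. Let $W(\alpha,\beta)$ be the sum of $8N(\alpha^2+\beta^2)$ and the loss of the heavy patterns. At least $30N$ heavy patterns have absolute output $|4\alpha-3\beta|/5$. Since $30x_+\ge25x$ for all real $x$,
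$$W(\alpha,\beta)/N\ge8\alpha^2+8\beta^2+25-5\,|4\alpha-3\beta|.$$
If $4\alpha\ge3\beta$, the right side equals $8(\alpha-\frac54)^2+\frac{25}2+8\beta^2+15\beta$. Otherwise, it is at least $8(\beta-\frac54)^2+\frac{25}2+5\beta$. As $W(\frac54,0)=\frac{25}2N$, both cases give
$$W(\alpha,\beta)\ge W(\tfrac54,0)+5N\beta.$$
The loss of the light patterns does not depend on $\alpha$ and is $4N$-Lipschitz in $\beta$. Hence the minimum is attained at $(\alpha,\beta)=(\frac54,0)$.

It remains to minimize $8N\|u\|^2+4\sum_v(1-\eta|\langle u,g_v\rangle|)_+$. Dropping the positive parts gives a lower bound, whose minimum is
$$4N-\frac{\eta^2}{2N}\max_s\Big\|\sum_vs_vg_v\Big\|^2=4N-\frac{\eta^2}{2N}\Big(N-\frac1N\min_ss^{\mathrm T}As\Big).$$
It is attained at $u=\frac\eta{4N}\sum_vs_vg_v$ for an optimal $s$. This vector has norm less than one, so the lower bound is exact there. Thus the optimal value of (1) determines the size of a maximum cut. ■

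## 5. Conclusions

Exact unsupervised least-squares classification does not require a kernel matrix of low rank. Optimality limits the number of patterns near the decision boundary, and this suffices for a deterministic polynomial-time algorithm whenever the directions of the Gram vectors range over a compact set. For polynomially bounded spread, the rescaled stable rank determines the worst-case exponent up to a constant factor, assuming the randomized ETH.

The hinge loss behaves differently. Patterns with margin exactly one can hold the classifier in place while a hard instance sits on the decision boundary. Such instances exist for a fixed kernel, but on any given data set, they occur for only a small fraction of the balance parameters.

Our exponents depend on the regularization, and those of the deterministic algorithm are too large for practical use. Two questions remain open for the Gaussian kernel in fixed dimension. The first is whether the quasi-polynomial bound of Corollary 11 can be made polynomial when $\lambda$ is constant. The second is whether the hinge-loss task is polynomial for every balance parameter.
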